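# Every Density Estimate Can Be Made Relatively Stable

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $f_n$ be an arbitrary estimate of a density $f$ on $R^d$, based on $n$ iid observations, and let $J(f_n)=\int|f_n-f|$. From $f_n$ alone we construct an estimate $g_n$ such that

$$\frac{J(g_n)}{EJ(g_n)}\to1\ \text{ almost surely},\qquad EJ(g_n)\le(2+o(1))\,EJ(f_{n'})+o\!\left(\frac{\log^4n}{\sqrt n}\right),$$

where $n'/n\to1$, whenever $\int f^{1+\kappa}+\int|x|^\kappa f<\infty$ for some $\kappa>0$. The factor 2 is best possible, and without a condition on $f$ no finite factor suffices. On smoothness classes the factor is 1, up to a term of smaller order than the kernel rate. Consequently, for convex smoothness classes on which the kernel rate is minimax, the minimax quantiles of the $L_1$ error are all asymptotic to the minimax risk.

## 1. Introduction

Let $X_1,\dots,X_n$ be iid with density $f$ on $R^d$. An *estimate* $f_n$ is a density that depends measurably on the data and, possibly, on an independent random seed. Its error is $J(f_n)=\|f_n-f\|$, where $\|\cdot\|$ is the $L_1$ norm. Following Abou-Jaoude (1977) and Devroye (1988), we call it *relatively stable* if $J(f_n)/EJ(f_n)\to1$ in probability, and *strongly relatively stable* if this holds almost surely.

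Devroye (1988) showed that the error of the kernel estimate deviates from its mean by $O(n^{-1/2})$ in probability, and he gave two general reasons for wanting such results. Without relative stability, one may have to choose between an estimate with a small mean error and one with a predictable error. Also, minimax theory is written in terms of the mean error, and he argued that for nonparametric classes relative stability makes a separate theory for quantiles less necessary.

Both points concern all estimates. The available theorems, however, treat particular ones. They rest on bounded differences (Devroye, 1991), on limit laws (Groeneboom, Hooghiemstra and Lopuhaä, 1999; Giné, Mason and Zaitsev, 2003), or, in regression, on the geometry of least squares (Chatterjee, 2014).

Relative stability can fail for nonparametric estimates. Let $f$ be standard normal, and use the triangular kernel with smoothing factor $H=n^{-1/5}$ if the sample mean is positive and $H=n^{-1/10}$ otherwise. Then $J/EJ$ has the limit values 0 and 2, each with probability $1/2$. (Thus Theorems 6, 7 and 9 of Devroye (1988) cannot hold with the unconditional mean as centering. The argument given there centers at the mean error for fixed $h$, evaluated at $h=H$.)

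We show that instability can always be removed, and we determine the price. Nothing is assumed about the given estimate, and its rate of convergence need not be known.

The general devices known to us do not achieve this. Bagging makes any algorithm insensitive to small changes of the data (Soloff, Barber and Willett, 2024; Barber and Samworth, 2026), but with subsamples of size $n-o(n)$ it leaves the example above unstable. Repeating an estimate on disjoint samples (Nemirovski and Yudin, 1983) controls only the upper tail of the error, and multiplies the sample size. On the minimax side, Ma, Verchand and Samworth (2024) relate quantiles of different levels at the cost of constant factors, and Venkataramanan and Johnson (2018) obtain, in specific problems, lower bounds of the right order that hold with probability tending to one. Theorem 5 below gives asymptotic equality.

## 2. Main Results

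Let $\nu$ be the product Cauchy density on $R^d$, and let

$$q_n(p)=\inf\{t:P(J(f_n)\le t)\ge p\}$$

be the $p$-quantile of the error of the given estimate. Note that $q_n(p)\le EJ(f_n)/(1-p)$. Our basic result is a finite-sample inequality.

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $0<\alpha\le1/8$, $M\ge1$, $n\ge3$, $m=\lceil\alpha n\rceil$ and $n'=n-3m$, and assume that*

$$\Delta=C\,\frac{\log^2n\,\log(Mn)}{\alpha^9\sqrt n}\le1.$$

*For every estimate $f_{n'}$ there is an estimate $g_n$ such that, for all densities $f\le M\nu$,*

$$P\left(\left|\frac{J(g_n)}{EJ(g_n)}-1\right|>2\alpha\right)\le n^{-2},\tag{1}$$

$$n^{-2}\le EJ(g_n)\le(2+16\alpha)\,q_{n'}(n^{-3})+\Delta.\tag{2}$$

The upper bound in (2) involves a very low quantile. The original estimate need only be good once in a while, and the new one is then good almost always. Since $M$ enters through its logarithm, truncation extends the result to unbounded densities with heavy tails.

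**Theorem 2.** *Let $\alpha=1/\log\log n$ and $n'=n-3\lceil\alpha n\rceil$. For every sequence of estimates $f_n$ there is a sequence of estimates $g_n$ with the following property. If*

$$\int f^{1+\kappa}+\int|x|^\kappa f<\infty\quad\text{for some }\kappa>0,\tag{3}$$

*then $P(|J(g_n)/EJ(g_n)-1|>3\alpha)\le2n^{-2}$ for large $n$, so that $g_n$ is strongly relatively stable, and*

$$EJ(g_n)\le(2+o(1))\,q_{n'}(n^{-2})+o\!\left(\frac{\log^4n}{\sqrt n}\right).$$

*The bounds are uniform over any class on which the integrals in (3) are bounded for one $\kappa$.*

The remainder matters only for estimates that come within a logarithmic factor of the parametric rate. Neither the factor 2 nor the presence of a condition on $f$ is an artifact of the proof, even when the comparison is with the mean error.

**Theorem 3.** (a) *For each $c<2$ there is a sequence of estimates $f_n$ with the following property. If $g_n$ is relatively stable for all densities on $[0,1]$ bounded by 2, then for one of these densities*

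$$\limsup_{n\to\infty}\ \min_{n/2\le i\le n}\ \frac{EJ(g_n)}{EJ(f_i)+1/\log n}\ge c.$$

(b) *If the words "bounded by 2" are omitted, the same holds for each $c<\infty$.*

The construction behind Theorem 1 is as follows. We perturb the sample repeatedly, which produces a tree of samples, and compute an estimate at each node. We put weights on the nodes so that these estimates are as widely spread as possible, with a penalty for depth, and take their pointwise trimmed mean. Any two events that are not too rare are both realized among the subtrees of one slightly larger tree. The optimal weights of those two subtrees nearly solve the same optimization problem, and concavity forces their outputs to be close. Hence a small error and a large error cannot both be likely.

The construction is randomized, and in Theorem 2 it calls the original estimate $\exp(\log^{O(1)}n)$ times. We make no claim that it is practical.

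## 3. Some Lemmas

Fix $n\ge9$, $0<\varepsilon<1$ and $\eta=n^{-3}$. An *offspring* of an infinite sequence $X$ in $R^d$ is obtained as follows. Cut $X$ into consecutive blocks whose lengths are, independently, 2 with probability $\varepsilon$ and 1 otherwise. Keep one uniformly chosen point from each block. Replace each kept point, independently with probability $\eta$, by a fresh draw from $\nu$.

If $X$ is iid with density $f$, an offspring is iid with density $(1-\eta)f+\eta\nu$. Call the number $Z$ of long blocks among the first $n$ blocks the *excess*. For $i\le n$, the first $i$ terms of the offspring involve only the first $i+Z$ terms of $X$. Also,

$$P(Z>z)\le e^{\varepsilon n}2^{-z}\le e^{-z/6}\qquad(z\ge2\varepsilon n).\tag{4}$$

The first lemma comes from a reverse hypercontractive inequality in the sense of Borell (1982) and Mossel, Oleszkiewicz and Sen (2013). Liu, van Handel and Verdú (2020) used such inequalities to prove strong converses. What matters here is that the exponent depends only logarithmically on the rate $\eta$ at which artificial points are inserted.

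**Lemma 1.** *Let $X$ be iid with density $f\le M\nu$, and let $A$ be an event determined by the first $n$ terms of $X$ and an independent seed. Draw $b$ offspring, conditionally independent given $X$, each with its own seed. Then*

$$P(A)\,P(A\text{ holds for none of the offspring})\le2b^{-\lambda},\qquad\lambda=\frac{\varepsilon}{12(1+\log(M/\eta))}.$$

*Proof of Lemma 1.* Consider one block and a function $G$ on $R^d$ bounded away from 0 and $\infty$. Let $SG$ be the average of $G$ over the block, and let $TG=(1-\eta)SG+\eta\int G\nu$. We first show that

$$E(TG)^{-\lambda}\cdot EG(X_1)^\lambda\le c:=e^{2\sqrt\eta}.\tag{5}$$

Normalize so that $EG(X_1)=1$, and put $\gamma=\eta/M$ and $\ell=\log(1/\gamma)$. Let $e^U$ be $G$ truncated to $[\gamma,1/\gamma]$, and let $V=\log Se^U$. Since $\int G\nu\ge1/M$ and $G+\gamma\ge e^U$, we have $TG\ge(1-\eta)e^V$. Moreover,

$$EG^\lambda\le Ee^{\lambda U}+\gamma^{1-\lambda}\le(1+\gamma^{1-2\lambda})Ee^{\lambda U}.$$

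As $\lambda\le1/12$, we have $(1-\eta)^{-\lambda}(1+\gamma^{1-2\lambda})\le c$. So it suffices to prove $Ee^{-\lambda V}Ee^{\lambda U}\le1$.

Let $u$ and $\sigma^2$ be the mean and variance of $U(X_1)$. On a long block with values $U,U'$,

$$V=\frac{U+U'}2+\log\cosh\frac{U-U'}2.$$

From $\tanh t\ge t/(1+t)$ for $t\ge0$, we get $\log\cosh t\ge t^2/(2(1+\ell))$ for $|t|\le\ell$. Therefore

$$EV\ge u+\frac{\varepsilon\sigma^2}{4(1+\ell)}=u+3\lambda\sigma^2.$$

Since $V$ lies between $U$ and $U'$, also $E(V-u)^2\le2\sigma^2$. Now $2\lambda\ell\le1$, and $e^y\le1+y+y^2$ for $|y|\le1$, so

$$Ee^{\lambda(U-u)}\le1+\lambda^2\sigma^2,\qquad Ee^{-\lambda(V-u)}\le1-\lambda^2\sigma^2.$$

This proves (5).

Inequality (5) tensorizes. Let $G$ have two arguments, let $T_i$ act on the $i$-th, and regard $H=(T_1G)^\lambda$ as a function of the first block $\omega$ and the second argument $x$. The harmonic mean $1/E_\omega(1/H)=\inf\{E_\omega H\phi^2:E_\omega\phi=1\}$ is concave in $H$. Hence

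$$E(T_1T_2G)^{-\lambda}\le c\,E_\omega\frac1{E_xH}\le\frac c{E_x[1/E_\omega(1/H)]}\le\frac{c^2}{EG^\lambda}.$$

By induction, the constant for $n$ arguments is $c^n\le2$.

By monotone convergence we may take for $G$ the conditional probability of $A$ given the first $n$ terms. Then $EG^\lambda\ge P(A)$. Given $X$, an offspring satisfies $A$ with probability $\pi=E(T_1\cdots T_nG\mid X)$, and Jensen's inequality gives $P(A)E\pi^{-\lambda}\le2$. Finally, $(1-\pi)^b\le\min(1,1/(b\pi))\le(b\pi)^{-\lambda}$. □

The factor 2 in the next lemma is due to Bousquet, Kane and Moran (2019). The form of the remainder, and the proof, which we include for completeness, are from Kale, Shaeiri and Talwar (2026).

**Lemma 2.** *Given densities $a_1,\dots,a_b$ and $m$ observations from any density $f$, one can form an estimate $u$ such that, for $t\ge1$, with probability at least $1-e^{-t}$,*

$$\|u-f\|\le2\min_i\|a_i-f\|+C_0\sqrt{(t+\log b)/m},$$

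*where $C_0$ is universal.*

*Proof of Lemma 2.* For a finite partition of $R^d$ into cells of positive measure, let $\bar a$ be the density that is proportional to $\nu$ on each cell and has the same cell masses as $a$. Take the partition so fine that $\|\bar a_i-a_i\|\le1/m$ for all $i$.

In round $j=1,\dots,m$, given positive weights $w_{ji}$ summing to one, take a saddle point $(u_j,(\phi_{ji})_i)$ of $\sum_iw_{ji}\int\phi_i(u-\bar a_i)$. The minimum is over densities with $u=\bar u$, and the maximum is over cellwise constant $\phi_i$ with $|\phi_i|\le1$. Give index $i$ the gain

$$z_{ji}=\int\phi_{ji}u_j-\phi_{ji}(X_j)\in[-2,2].$$

Its conditional mean given the past is $\int\phi_{ji}(u_j-\bar f)$. By the saddle point property, this is at least $\|u_j-\bar a_i\|-\|\bar f-\bar a_i\|$, and its $w_j$-average is at most 0.

Updating the weights exponentially guarantees $\max_i\sum_jz_{ji}\le\sum_{j,i}w_{ji}z_{ji}+\sqrt{8m\log b}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Apply Azuma's inequality to the $b+1$ sums involved, and put $u=m^{-1}\sum_ju_j$. With probability at least $1-e^{-t}$, for all $i$,

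$$\|u-\bar a_i\|\le\|\bar f-\bar a_i\|+O\big(\sqrt{(t+\log b)/m}\big).$$

Since $\|\bar f-\bar a_i\|\le\|f-a_i\|$, the triangle inequality finishes the proof. □

We now describe how a finite family of densities $(a_v)$ and a probability vector $\mu$ are combined into one density $g_\mu$. Let $0<\alpha\le1/8$. Define

$$D(\mu)=\sum_{v,v'}\mu_v\mu_{v'}\|a_v-a_{v'}\|,\qquad\rho(\mu)=\sqrt{D(\mu)+1/n}.$$

For $t>0$ put $F_\mu(x,t)=\sum_v\mu_vI_{[a_v(x)>t]}$. Let $\varphi$ be 0 on $[0,\alpha]$, 1 on $[1-\alpha,1]$, and linear in between. Then

$$\tau_\mu(x)=\int_0^\infty\varphi(F_\mu(x,t))\,dt$$

is the $\alpha$-trimmed mean of the numbers $a_v(x)$. For integrable $\tau\ge0$, let $\tau^*=\tau/\int\tau$ if $\int\tau\ge1$, and $\tau^*=\tau+(1-\int\tau)\nu$ otherwise. Fix a cube $I$ with $\int_I\nu\le\alpha/(2Mn)$, let $u_I$ be the uniform density on it, and set

$$g_\mu=(1-\alpha\rho(\mu)^2)\,\tau_\mu^*+\alpha\rho(\mu)^2u_I.$$

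The last term adds a small error on purpose. It keeps the error above its own fluctuations when $\tau_\mu^*$ happens to be far better than the $a_v$.

**Lemma 3.** (a) *If $f\le M\nu$, then*

$$\alpha\rho(\mu)^2\le J(g_\mu)\le(1+8\alpha)\max_vJ(a_v)+1/n.$$

(b) *Let $\beta=10^{-4}\alpha^5$. If*

$$\rho\left(\frac{\mu+\mu'}2\right)\le(1+\beta)^4\,\frac{\rho(\mu)+\rho(\mu')}2,$$

*then $\|g_\mu-g_{\mu'}\|\le\alpha^2\rho(\mu)^2$.*

*Proof of Lemma 3.* (a) Since $\int_If\le\alpha/(2n)\le\alpha\rho^2/2$, we have $J(g_\mu)\ge2\int_I(g_\mu-f)\ge\alpha\rho^2$.

Let $r=\max_vJ(a_v)$, and let $Q(x,\cdot)$ be the quantile function of $a_v(x)$ under $\mu$. Then $\iint|Q-f|\le r$ and $\iint(Q-f)=0$, the integrals being over $R^d\times(0,1)$. The part of $\iint|Q-f|$ over $R^d\times[\alpha,1-\alpha]$ is at least $(1-2\alpha)\|\tau_\mu-f\|$. Because the signed integral vanishes, the remaining part is at least $(1-2\alpha)|\int\tau_\mu-1|$, which equals $(1-2\alpha)\|\tau_\mu^*-\tau_\mu\|$. Thus

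$$J(\tau_\mu^*)\le r/(1-2\alpha)\le(1+4\alpha)r.$$

As $D(\mu)\le2r$, also $\|g_\mu-\tau_\mu^*\|\le2\alpha\rho^2\le4\alpha r+1/n$.

(b) Use primes for quantities belonging to $\mu'$, and put $\bar\mu=(\mu+\mu')/2$ and $\bar\rho=(\rho+\rho')/2$. We have the classical formula $D(\mu)=2\iint F(1-F)\,dt\,dx$ for the Gini mean difference. It yields

$$\rho(\bar\mu)^2=\bar\rho^2+\tfrac14(\rho-\rho')^2+\tfrac12\iint(F-F')^2.$$

By assumption the left side is at most $(1+9\beta)\bar\rho^2$. Hence

$$|\rho-\rho'|\le6\sqrt\beta\,\bar\rho,\qquad\iint(F-F')^2\le18\beta\bar\rho^2,$$

and in particular $\bar\rho^2\le2\rho^2$.

Where $\varphi(F)\ne\varphi(F')$, the value of $F_{\bar\mu}$ lies in $[\alpha/2,1-\alpha/2]$. This set therefore has measure at most $2D(\bar\mu)/\alpha\le4\bar\rho^2/\alpha$. Since $\varphi$ has Lipschitz constant at most $4/3$, the Cauchy-Schwarz inequality gives

$$\|\tau_\mu-\tau_{\mu'}\|\le12\sqrt{\beta/\alpha}\,\bar\rho^2.$$

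The map $\tau\mapsto\tau^*$ is 2-Lipschitz on each of the convex sets $\{\int\tau\le1\}$ and $\{\int\tau\ge1\}$, and hence, by splitting segments, on their union. Therefore

$$\|g_\mu-g_{\mu'}\|\le2\|\tau_\mu-\tau_{\mu'}\|+2\alpha|\rho^2-\rho'^2|\le26\sqrt{\beta/\alpha}\,\bar\rho^2\le\alpha^2\rho^2.\qquad\square$$

## 4. Proof of Theorem 1

Take $\beta$ as in Lemma 3, and put

$$\delta=n^{-4},\qquad k=\lceil6\beta^{-1}\log n\rceil,\qquad\varepsilon=\alpha/(2k).$$

With $\lambda$ as in Lemma 1, put

$$b=\lceil(2/\delta^2)^{1/\lambda}\rceil,\qquad N=b^{k+1},\qquad b'=\lceil(4n^3N/\delta)^{1/\lambda}\rceil.$$

Then $k=O(\alpha^{-5}\log n)$ and $1/\lambda=O(\alpha^{-6}\log n\log(Mn))$. Consequently, both $k\log(N/\delta)$ and $\log(b'N/\delta)$ are at most a universal multiple of

$$\alpha^{-17}\log^4n\,\log^2(Mn)=\alpha n\Delta^2/C^2.\tag{6}$$

Since $\Delta\le1$, a large choice of $C$ ensures that $n$ exceeds any given constant, that $\alpha\ge n^{-1/18}$, $\beta\ge1/n$ and $k\le n$, and that

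$$Ne^{-m/(6k)}\le\delta,\qquad b'e^{-m/6}\le\delta/N.\tag{7}$$

*The estimate.* Let a *base rule* be any estimate that uses $n-m$ observations. We specify it at the end, since (1) holds for every choice.

Imagine the data extended to an infinite iid sequence $X$. Grow a $b$-ary tree of depth $k$ with $X$ at the root, in which the children of each node are independent offspring of that node. There are at most $N$ nodes. Label node $v$ with the density $a_v$ that the base rule computes from the first $n-m$ terms at $v$, using a fresh seed. Writing $|v|$ for the depth of $v$, define

$$c(\mu)=\sum_v\mu_v(1+\beta)^{|v|},\qquad W_k=\max_\mu\frac{\rho(\mu)}{c(\mu)}.$$

The *output* of the tree is $g=g_\mu$, where $\mu$ is the lexicographically first maximizer.

Let $\mathcal G$ be the event that every offspring in the tree has excess at most $m/k$. It depends only on the seeds, and $P(\mathcal G)\ge1-\delta$ by (4) and (7). On $\mathcal G$ the labels involve only $X_1,\dots,X_n$. We set $g_n=g$ on $\mathcal G$, and $g_n=\nu$ otherwise.

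*Stability.* For the analysis, grow the tree one level further, and let $W_{k+1}$ be the corresponding maximum. We claim that

$$W_{k+1}\le(1+\beta)W_k.\tag{8}$$

The point mass at the root shows that $W_{k+1}\ge n^{-1/2}$. Since $\rho\le2$, a maximizer has $c(\mu)\le2\sqrt n$. As $(1+\beta)^k\ge n^3$, its mass on the last level is at most $2n^{-5/2}$. Move this mass to the root. This does not increase $c$, and it lowers $\rho^2$ by at most $8n^{-5/2}\le\beta\rho^2$. Now (8) follows from $\sqrt{1-\beta}\ge1/(1+\beta)$.

The $b$ subtrees below the root of the larger tree are trees of depth $k$, grown from offspring of $X$. Lemma 1, applied to $A\cap\mathcal G$, gives the following.

(H) *If an event $A$ concerning the labels of the tree of depth $k$ has probability at least $2\delta$, then with probability at least $1-\delta$ one of these $b$ subtrees satisfies $A$.*

When a probability vector on a subtree is regarded as one on the larger tree, $\rho(\mu)$ and $g_\mu$ are unchanged, while $c(\mu)$ is multiplied by $1+\beta$. Let $w$ be a median of $W_k$. Applying (H) to $[W_k\ge w]$, we find that $W_{k+1}\ge w/(1+\beta)$ with probability at least $1-\delta$. By (8),

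$$P\big(W_k\ge w/(1+\beta)^2\big)\ge1-\delta.\tag{9}$$

Put

$$j_-=\inf\{t:P(J(g)\le t)\ge3\delta\},\qquad j_+=\sup\{t:P(J(g)\ge t)\ge3\delta\}.$$

Intersect $[J(g)\le j_-]$ and $[J(g)\ge j_+]$ with the event in (9). The resulting events $A_-$ and $A_+$ each have probability at least $2\delta$. By (H), with probability at least $1/2-2\delta>0$, the larger tree has $W_k\le w$, a subtree satisfying $A_-$, and a subtree satisfying $A_+$.

Fix such a tree, and let $\mu,\mu'$ be the maximizers of these two subtrees. In the larger tree, $c(\mu)\le(1+\beta)^3\rho(\mu)/w$, and likewise for $\mu'$. Since $c$ is linear and $W_{k+1}\le(1+\beta)w$,

$$\rho\left(\frac{\mu+\mu'}2\right)\le W_{k+1}\,\frac{c(\mu)+c(\mu')}2\le(1+\beta)^4\,\frac{\rho(\mu)+\rho(\mu')}2.$$

Both parts of Lemma 3 now give

$$j_+\le J(g_{\mu'})\le J(g_\mu)+\alpha^2\rho(\mu)^2\le(1+\alpha)J(g_\mu)\le(1+\alpha)j_-.$$

The two ends of this chain are not random. It follows that

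$$P\big(j_-\le J(g_n)\le(1+\alpha)j_-\big)\ge1-7\delta.$$

Also $j_-\ge\alpha/n$ by Lemma 3(a), and $J\le2$ always. Thus

$$(1-7\delta)j_-\le EJ(g_n)\le(1+\alpha+14n^{-2})j_-.$$

This proves (1) and the lower bound in (2).

*Accuracy.* The base rule has $n-m=n'+2m$ observations. It draws $b'$ offspring, and returns $\nu$ if one of them has excess greater than $m$. Otherwise it applies $f_{n'}$ to the first $n'$ terms of each, which involves only the first $n'+m$ observations. It then applies Lemma 2 to the resulting list, using the last $m$ observations.

Let $q=q_{n'}(n^{-3})$. The sequence at a given node is iid with density $\tilde f=(1-\gamma)f+\gamma\nu$ for some $\gamma\le k\eta$. Hence $\tilde f\le M\nu$ and $\|\tilde f-f\|\le1/n$. Under $\tilde f$, the event $[\|f_{n'}-f\|\le q]$ has probability at least $(1-k\eta)^nn^{-3}\ge n^{-3}/2$.

By Lemma 1, (4) and (7), the list at this node is formed and contains a density within $q$ of $f$, except with probability $2\delta/N$. Use Lemma 2 with $t=\log(N/\delta)$, and take a union bound over the nodes. With probability at least $1-3\delta$,

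$$\max_vJ(a_v)\le2q+\frac3n+C_0\sqrt{\frac{\log(b'N/\delta)}m}.$$

By (6), the last two terms sum to at most $\Delta/4$ when $C$ is large. Lemma 3(a) then gives

$$EJ(g_n)\le(1+8\alpha)(2q+\Delta/4)+1/n+8\delta,$$

which implies the upper bound in (2). □

## 5. Smooth Densities and Minimax Quantiles

The factor 2 entered only through Lemma 2. It disappears when the $L_1$ distance from a given density to $f$ can be estimated well enough, as it can on smoothness classes.

Fix $s>0$, $B\ge1$, and measurable functions $K_h(x,y)$, $0<h\le1$, that are bounded in absolute value by $Bh^{-d}$ and vanish for $|x-y|>h$. Write $K_hf(x)=\int K_h(x,y)f(y)\,dy$. Convolution kernels of any order and projections on piecewise polynomials are examples. Let $\mathcal S$ be the class of densities supported on $[0,1]^d$ such that

$$f\le B,\qquad\int_{[0,1]^d}|K_hf-f|\le Bh^s\quad(0<h\le1).$$

The corresponding kernel estimate attains the rate $r_n=n^{-s/(2s+d)}$ on $\mathcal S$.

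**Theorem 4.** *Let $\alpha$ and $n'$ be as in Theorem 2. For every sequence of estimates $f_n$ there is a sequence $g_n$ that satisfies the stability assertion of Theorem 2 and, uniformly over $f\in\mathcal S$,*

$$EJ(g_n)\le(1+o(1))\,q_{n'}(n^{-2})+o(r_n).$$

Suppose, for example, that $J(f_n)/r_n$ has a nondegenerate limit law. Then $\limsup EJ(g_n)/r_n$ is at most the left endpoint of that law. On these classes there is thus no conflict between a small mean error and a predictable one.

For a class $\mathcal F$, define the minimax risk and the minimax quantiles by

$$R_n=\inf_{f_n}\sup_{f\in\mathcal F}EJ(f_n),\qquad Q_n(p)=\inf_{f_n}\sup_{f\in\mathcal F}q_n(p).$$

**Theorem 5.** *Let $\mathcal F$ be a convex class of densities.*

(a) *If $\mathcal F\subseteq\mathcal S$ and $\liminf R_n/r_n>0$, then*

$$\sup_{1/n\le p\le1-1/n}\left|\frac{Q_n(p)}{R_n}-1\right|\to0.$$

*Moreover, some estimate $g_n$ is strongly relatively stable for every $f\in\mathcal F$ and has $\sup_{\mathcal F}EJ(g_n)\sim R_n$.*

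(b) *If the integrals in (3) are bounded on $\mathcal F$ for one $\kappa$, and $\liminf\sqrt n\,R_n/\log^4n>0$, then*

$$\max\{R_n,\,Q_n(1-1/n)\}\le(2+o(1))\,Q_n(1/n).$$

Part (a) applies to the decreasing densities on $[0,1]$ bounded by $B>1$ (Birgé, 1987), and to the compactly supported Hölder classes for which the classical lower bounds hold (Devroye and Györfi, 1985). It requires neither the value nor the existence of $\lim R_n/r_n$.

It also contains a strong converse. For each $\theta<1$ and all large $n$, every estimate has error above $\theta R_n$ with probability at least $1-1/n$, for some $f\in\mathcal F$. For these classes, Devroye's view that the mean error is enough for minimax theory is therefore correct, down to the leading constant.

## 6. Proofs of Theorems 2–5

*Proof of Theorem 2.* For large $n$, use Theorem 1 with $M=n^{\log\log n}$. By (3) and Markov's inequality,

$$P\big(f(X_1)>M\nu(X_1)/2\big)\le P\big(f(X_1)>\sqrt M/2\big)+P\big(1/\nu(X_1)>\sqrt M\big)=O(M^{-\kappa/(4d)}).$$

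Let $f^\circ$ be the normalized restriction of $f$ to $\{f\le M\nu/2\}$. For large $n$, we have $f^\circ\le M\nu$ and $\|f^\circ-f\|\le n^{-10}$. Samples of size $n$ from the two densities can be coupled to agree with probability at least $1-n^{-9}$.

Hence the quantile $q_{n'}(n^{-3})$ for $f^\circ$ is at most $n^{-10}$ plus the quantile $q_{n'}(n^{-2})$ for $f$. The errors of $g_n$ for the two densities differ by at most $n^{-10}$ when the samples agree, and their means differ by $O(n^{-9})$. Since the mean for $f^\circ$ is at least $n^{-2}$, (1) and (2) give the stated bounds, with the stated uniformity. The Borel-Cantelli lemma gives almost sure convergence. □

*Proof of Theorem 3.* We hide a perturbation on very small cells, as in Chan et al. (2014), and add a small interval that usually gives away its sign. Fix $0<w<1/2$ and $t>0$, and let $l_j=1/(8\,j!)$.

Stage $j$ uses two intervals $I_j^+,I_j^-$ of length $l_j$, each cut into $N_j$ equal cells, and a *flag interval* of length $t/n_j$. All these intervals are disjoint subsets of $[0,1]$, and $f=1$ on the rest of $[0,1]$. The parameters of stage $j$ are a sign $\theta_j$ and bits $\xi_{ji}$, $i\le N_j$. On the $i$-th cell of $I_j^\pm$, set

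$$f=1\pm\theta_j(w-\xi_{ji}).$$

For (a), let $f=2$ on the half of the flag interval indicated by $\theta_j$, and $f=0$ on the other half. For (b), cut the flag interval into $2^{N_j+1}$ pieces, one for each parameter value of stage $j$, and spread mass $t/n_j$ uniformly over the appropriate piece.

Choose $n_j>2n_{j-1}$ inductively, so large that $t/n_j\le l_j/j$ and $l_j\log n_j\ge j$. Require also that $n_j/2$ observations identify $f$ on the earlier stages with error probability at most $l_j/j$. This is possible because there are finitely many candidates. Then put $N_j=jn_j^2$. Give the parameters a prior under which they are independent, the signs uniform and the bits Bernoulli$(w)$. Almost surely, $N_j^{-1}\sum_i\xi_{ji}\to w$.

For $n_j/2\le n\le n_j$, the estimate $f_n$ uses its identification of the earlier stages. If the $j$-th flag interval contains an observation, it equals $1\pm\theta_jw$ on $I_j^\pm$ in case (a), and equals $f$ there in case (b). Everywhere else on $[0,1]$ it equals 1. For other $n$ it is arbitrary. For almost all parameters, uniformly over $n_j/2\le n\le n_j$,

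$$\frac{EJ(f_n)}{2l_j}\le\begin{cases}w+e^{-t/2}+o(1)&\text{in case (a)},\\ e^{-t/2}+o(1)&\text{in case (b)}.\end{cases}\tag{10}$$

Now consider $g_n$ at $n=n_j$. Pair the $i$-th cells of $I_j^+$ and $I_j^-$. With probability $e^{-t}+o(1)$, the flag interval is empty and no pair contains two observations. Given such data, $\theta_j$ is still uniform, because $E(w-\xi_{ji})=0$. The bits of the empty pairs are still independent Bernoulli$(w)$, independent of $\theta_j$.

For any real $u$, any sign $\theta$ and a Bernoulli$(w)$ bit $\xi$,

$$E|u-\theta(w-\xi)|\ge w+(1-2w)|u-\theta w|.$$

The average of the right side over the two signs is at least $2w(1-w)$. Apply this with $u=\pm(g_n(x)-1)$ on $I_j^\pm$. For at least one value of $\theta_j$, the error of $g_n$ over the empty pairs has conditional mean at least $4l_jw(1-w)(1-n_j/N_j)$. Its conditional variance is at most $l_j^2/N_j$. By Chebyshev's inequality, the event

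$$J(g_{n_j})\ge y_j:=4l_jw(1-2w)$$

has probability at least $e^{-t}/2-o(1)$, averaged over the prior.

By Fatou's lemma, there is a parameter for which (10) holds and the probability of this event stays bounded away from zero along a subsequence. Relative stability forces $EJ(g_{n_j})\ge(1-o(1))y_j$ along that subsequence. Compare with (10), noting that $1/\log n_j=o(l_j)$, and take first $w$ small and then $t$ large. □

*Proof of Theorem 4.* Use the construction of Theorem 2, but let the base rule choose the member $a$ of its list that minimizes a statistic $L(a)$ computed from the last $m$ observations. Stability is unaffected.

Let $f\in\mathcal S$, and let these observations $Y_1,\dots,Y_m$ have density $\tilde f$ as in Section 4, so that $\tilde f\le B$ and $\|\tilde f-f\|\le1/n$. We construct $L$ so that, for each density $a$ and uniformly in $a$, $f$ and $\tilde f$,

$$|L(a)-\|a-f\||=o(r_n)\tag{11}$$

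except with probability $\exp(-n^c)$, where $c>0$. Since $\log(b'N)$ is bounded by a power of $\log n$, (11) then holds for all members of all lists, except with probability $\delta$. The accuracy argument of Section 4 gives $\max_vJ(a_v)\le q+o(r_n)$ with probability at least $1-3\delta$, and Lemma 3(a) proves the theorem.

To obtain (11) we use a Fourier approximation of the absolute value, an idea of Lepski, Nemirovski and Spokoiny (1999). Put

$$h=\alpha n^{-1/(2s+d)},\qquad\sigma^2=\frac{2^dB^3}{mh^d},\qquad\Omega=(\log n)^{1/4}.$$

Then $h^s+\sigma/\Omega=o(r_n)$, $\sigma=r_nn^{o(1)}$, and $e^{\Omega^2}=n^{o(1)}$. For $0\le v\le\sigma^2$ define

$$\psi(z,v)=\frac2\pi\int_0^{\Omega/\sigma}\frac{1-e^{t^2v/2}\cos tz}{t^2}\,dt.$$

We have

$$|\psi(z,0)-|z||\le\frac{4\sigma}{\pi\Omega},\qquad|\partial_z\psi|=O(e^{\Omega^2/2}),\qquad|\partial_v\psi|\le\frac\Omega\sigma e^{\Omega^2/2}.\tag{12}$$

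The first bound follows from $|z|=(2/\pi)\int_0^\infty t^{-2}(1-\cos tz)\,dt$. The second follows from the second mean value theorem and the boundedness of the sine integral. Set

$$Z(x)=\frac1m\sum_iK_h(x,Y_i)-a(x),\qquad V(x)=\min\Big\{\sigma^2,\ \frac1{m^2}\sum_iK_h(x,Y_i)^2\Big\},$$

$$L(a)=\int_{[0,1]^d}\psi(Z(x),V(x))\,dx+\int_{R^d\setminus[0,1]^d}a.$$

Fix $x$, and let $z=EZ(x)$ and $v=m^{-1}EK_h(x,Y_1)^2\le\sigma^2$. The mean of $K_h(x,Y_1)$ is $O(1)$, and its third absolute central moment is at most $m^2\sigma^4$. Expand its characteristic function to second order, and use $|\zeta^m-\zeta'^m|\le m|\zeta-\zeta'|$ for $|\zeta|,|\zeta'|\le1$. This gives, for $t\ge0$,

$$\big|Ee^{it(Z-z)}-e^{-t^2v/2}\big|=O\big(t^3\sigma^4+t^2/m+t^4\sigma^4/m\big).$$

Consequently,

$$|E\psi(Z,v)-\psi(z,0)|\le n^{o(1)}\Big(\sigma^2+\frac1{m\sigma}+\frac\sigma m\Big)=o(r_n).$$

Next, $E|V-v|\le m^{-3/2}(EK_h(x,Y_1)^4)^{1/2}=O(\sigma^3)$. By (12), replacing $v$ by $V$ changes the expectation by at most $n^{o(1)}\sigma^2$. Thus $E\psi(Z,V)=|K_h\tilde f(x)-a(x)|+o(r_n)$, uniformly in $x$. Since $\int_{[0,1]^d}|K_h\tilde f-f|=O(h^s+1/n)$, we obtain

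$$EL(a)=\|a-f\|+o(r_n).$$

Changing one observation changes $Z$ by $O(1/m)$ and $V$ by $O(\sigma^2/m)$ in $L_1$. By (12), it changes $L(a)$ by at most $n^{o(1)}/m$. The bounded differences inequality (McDiarmid, 1989) yields

$$P\big(|L(a)-EL(a)|>r_n/\log n\big)\le2\exp\big(-n^{1-o(1)}r_n^2\big).$$

As $nr_n^2=n^{d/(2s+d)}$, this proves (11). □

*Proof of Theorem 5.* Let $m$ and $n'$ be as in the proof of Theorem 2. Take an estimate $u$ based on $n$ observations whose error is at most $Q_n(1/n)+1/n$ with probability at least $1/n$, throughout $\mathcal F$. Fix $f^\dagger\in\mathcal F$, and let $\gamma=6m/n$, which tends to 0.

Given $n'$ observations from $f\in\mathcal F$, we simulate $n$ observations from $(1-\gamma)f+\gamma f^\dagger\in\mathcal F$. Each position is filled by a draw from $f^\dagger$ with probability $\gamma$, and by the next real observation otherwise. The real observations run out with probability at most $e^{-3m/4}$, in which case we return $f^\dagger$.

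Otherwise apply $u$ to the simulated sample, put $v=(u-\gamma f^\dagger)/(1-\gamma)$, and let $f_{n'}=v_+/\int v_+$. Since $\int v=1$ and $f_{n'}\le v_+$,

$$\|f_{n'}-f\|=2\int(f_{n'}-f)_+\le2\int(v-f)_+=\|v-f\|.$$

Hence, for large $n$ and all $f\in\mathcal F$,

$$q_{n'}(n^{-2})\le\frac{Q_n(1/n)+1/n}{1-\gamma}.$$

Apply Theorem 4 in case (a), and Theorem 2 in case (b). With $c=1$ and $c=2$ respectively,

$$R_n\le\sup_{\mathcal F}EJ(g_n)\le(c+o(1))\,Q_n(1/n)+o(R_n).$$

In particular $R_n=O(Q_n(1/n))$, so the last term can be absorbed. The uniform stability bound gives $Q_n(1-1/n)\le(1+3\alpha)\sup_{\mathcal F}EJ(g_n)$. This proves (b). For (a), add that $Q_n(1/n)\le R_n/(1-1/n)$ and that $Q_n(p)$ is nondecreasing in $p$. □
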